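# A DICHOTOMY FOR INTEGER PROGRAMMING WITH 2-VARIABLE EQUATIONS, 1-VARIABLE INEQUALITIES, AND PRESBURGER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky, Nordh, and von Oertzen showed that a linear function can be optimized in polynomial time over the integer solutions of 2-variable equations and 1-variable inequalities. We determine which further constraints can be allowed. For every fixed finite set Γ of relations definable in Presburger arithmetic, the optimization problem with additional constraints from Γ is solvable in polynomial time or is NP-hard. The criterion has an algebraic part and an arithmetic part. The latter concerns the signs and the primes that separate the affine pieces of the relations.

## 1. Introduction

We classify the complexity of the extensions of a known tractable class of integer programs. Fix a finite set Γ of *Presburger relations*, that is, relations of any arity with a first-order definition in $(\mathbb Z;+,<,1)$. An instance of the problem IP(Γ) has variables $x_1,\dots,x_n$ and contains

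- equations $ax+by=c$ between two variables,
- bounds $x\le u$ and $x\ge l$,
- constraints $R(x_{i_1},\dots,x_{i_k})$ with $R\in\Gamma$, and
- a linear objective function.

All coefficients are rational numbers given in binary. We ask for an integer solution of maximum value, or for the answer that the instance is infeasible or unbounded.

Bodirsky, Nordh, and von Oertzen [5] solved IP(∅) in quadratic time. They call their class maximal, because longer equations or longer inequalities make the problem NP-hard. This leaves open the effect of congruences, disjunctions, conditional equations, and piecewise linear functions. We prove that IP(Γ) is solvable in polynomial time or NP-hard for *every* finite set Γ of Presburger relations, and we describe the border (Theorem 10). The following examples, verified in Corollary 11, show that the border is arithmetic in nature.

- For fixed $k\ge2$, adding the relation $x\equiv y\pmod k$ gives a tractable problem if $k$ is a prime power, and an NP-hard problem otherwise.
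- For a prime $p$, let $\sigma_p$ add 1 to the last base-$p$ digit without carry. Thus $\sigma_p(x)=x+1-p$ if $x\equiv-1\pmod p$, and $\sigma_p(x)=x+1$ otherwise. Adding $y=\sigma_p(x)$ gives a tractable problem, even together with $y=\max(x,2x)$. Adding it for two different primes makes even feasibility NP-complete.

We remark that the systematic study of constraint problems over Presburger relations was proposed by Jonsson and Lööw [10]. Dichotomies for feasibility are known for relations definable in $(\mathbb Z;<)$ [4], and for expansions of addition by relations definable in $(\mathbb Z;+,1)$ [3]. Neither setting contains both the equations and the bounds above. De Vlas [6] decides feasibility in polynomial time for inequalities $c^ix-c^jy\le b$ with a fixed base $c$. The closest analogue of our theorem is over the reals, where Bodirsky, Jonsson, and von Oertzen [2] determined the semilinear relations that can be added to linear programming.

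Our algorithm cuts a solution into parts that are held together by equations. Which equations are in force depends on the values of the variables, so there might be exponentially many kinds of parts. We show that under our criterion there are only polynomially many, and we optimize each kind with the algorithm of [5]. What remains is a finite problem of a type studied by Takhanov [13] and by Kolmogorov and Živný [11]. When the arithmetic part of the criterion fails, the constraints can read arbitrarily many independent bits from one integer, and we encode Subset Sum.

Two questions remain open. We classify the feasibility problem only when the algebraic condition (P) of Section 3 holds, as it does for all sets of injective partial functions. We also give no procedure that tests (P) for a given Γ.

## 2. Preliminaries

We write $N$ for the size of the input. All constants may depend on Γ. An *affine map* is a map $x\mapsto\lambda x+\mu$ with rational coefficients and *slope* $\lambda\ne0$. Degenerate equations can be replaced by bounds, so we assume that each equation is the graph of an affine map. A congruence $x\equiv r\pmod M$ is expressed by the equation $x=Mz+r$ with a new variable $z$. A *place* is a prime or the symbol ∞. The $p$-adic valuation and the $p$-adic integers are denoted by $v_p$ and $\mathbb Z_p$.

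A relation is *definable* if it is a projection of the solution set of an instance of IP(Γ). An operation $f:\mathbb Z^3\to\mathbb Z$ *preserves* a relation if applying $f$ coordinatewise to three of its tuples gives one of its tuples. A *polymorphism* is an operation that preserves all relations of Γ, all equations, and all bounds. It then preserves all definable relations. We call $f$ a *majority* operation if always $f(b,a,a)=f(a,b,a)=f(a,a,b)=a$, and a *minority* operation if these three values always equal $b$.

For a binary relation $R$, let $R(a)=\{b:(a,b)\in R\}$, and let $R^{-1}$ be the converse of $R$. We call $R$ *rectangular* if any two sets $R(a)$ and $R(a')$ are equal or disjoint. Then $R$ is a union of products $A_i\times B_i$, its *blocks*, where the $A_i$ are pairwise disjoint and so are the $B_i$.

Given positive integers $m$ and $t$, a *ray* is a set of the form $\{a>t: a\equiv r \pmod m\}$ or $\{a<-t: a\equiv r\pmod m\}$.

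**Lemma 1.** *For any finite set of rectangular Presburger relations there are $m$ and $t$ such that each of these relations $R$ and each ray $C$ satisfy one of the following.*

1. *$R(a)$ is the same nonempty set for all $a\in C$.*
2. *There is a finite, possibly empty, set $G$ of affine maps with $R(a)=\{g(a):g\in G\}$ for all $a\in C$.*

*Proof.* By quantifier elimination, $R(x,y)$ is a Boolean combination of bounds on $x$, congruences on $x$ or on $y$ modulo some $m_0$, and comparisons of $y$ with finitely many functions $\ell(x)=\lambda x+\mu$, where $\lambda=0$ is allowed. Choose $m$ such that $m$ and all numbers $\lambda m$ are multiples of $m_0$.

Let $a$ run along a ray, with $t$ large. The values $\ell(a)$ with a common $\lambda$ span an interval of constant length. The gaps between these intervals grow without bound, and the two outer gaps are infinite. In each gap, $R(a)$ consists of the integers in a fixed set of residue classes. In each interval, it consists of the points $\lambda a+\mu$ for a fixed finite set of numbers $\mu$.

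Suppose that a gap, or the interval with $\lambda=0$, contributes to $R(a)$. The ends of a gap move by a bounded amount when $a$ moves by $m$. Hence $R(a)$ meets $R(a\pm m)$, and rectangularity gives (1). Otherwise (2) holds. □

In case (1) we say that $C$ is *flat* for $R$. In case (2), each pair $(C,g)$ with $g\in G$ is a *branch* of $R$.

## 3. Reduction to binary relations

The algebraic part of our criterion is the following condition.

**(P)** There is a majority polymorphism and there is a minority polymorphism.

**Proposition 2.** *If (P) fails, then IP(Γ) is NP-hard.*

*Proof.* We use the indicator construction of [9]. For $M\ge1$, take a variable $X_{abc}$ for each integer triple in $[-M,M]^3$, with bounds $\min(a,b,c)\le X_{abc}\le\max(a,b,c)$. Add the constraints saying that $X$, as an operation on $[-M,M]$, preserves the restrictions of all equations and all relations of Γ. There are finitely many such restrictions. The projection $T$ of the solution set to $(X_{100},X_{010},X_{001})$ is a definable subset of $\{0,1\}^3$. It contains the three unit vectors, since $X$ can return a fixed one of its arguments.

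If $(0,0,0)\notin T$, we reduce positive 1-in-3-SAT [7]: impose $T$ on each clause, and minimize the sum of $x+y+z$ over all clauses $(x,y,z)$. If $T$ contains $(0,0,0)$ but is not the whole cube, take a minimal missing vector. It has at least two ones. Fixing the remaining coordinate defines the relation $\{0,1\}^2\setminus\{(1,1)\}$, with which we can express maximum independent set.

Otherwise $T=\{0,1\}^3$ for every $M$. By König's lemma there is then, for each $e\in\{0,1\}$, a polymorphism $f$ with $f(1,0,0)=f(0,1,0)=f(0,0,1)=e$. It preserves the equations $y=a+(b-a)x$. So it is a majority operation for $e=0$ and a minority operation for $e=1$, and (P) holds. □

*From here through Lemma 9 we assume (P).* A relation preserved by a majority operation is the conjunction of its binary projections [1]. Let $\Gamma_2$ consist of the projections of the relations of Γ to ordered pairs of coordinates, not necessarily distinct. Then $\Gamma_2$ is closed under converses, and IP(Γ) is equivalent to IP($\Gamma_2$).

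Every definable binary relation is rectangular, because a minority operation sends $(a,a'),(b,a'),(b,b')$ to $(a,b')$. We fix $m$ and $t$ for $\Gamma_2$ as in Lemma 1.

We write $ab|c$, and call $c$ an *outlier* among $a,b,c$, if there is a definable binary relation $R$ with $R(a)=R(b)\ne R(c)$, all three sets being nonempty. For example, $aa|c$ holds whenever $c\neq a$.

**Lemma 3.**

1. *At most one of three integers is an outlier among them.*
2. *Let $R$ be definable and contain $(a,a'),(b,b'),(c,c')$, where $R(a)\ne R(c)$. If $a'b'|c'$, then $ab|c$.*

*Proof.* (1) Suppose that $R$ witnesses $ab|c$ and $R'$ witnesses $cb|a$, and choose such a triple of least diameter. Let $d$ be the value of the minority polymorphism on $(a,b,c)$. Then $R(d)=R(c)$ and $R'(d)=R'(a)$. So $a,b,c,d$ realize all four combinations of two blocks of $R$ with two blocks of $R'$. They are distinct, and any three of them contain two outliers. Since polymorphisms preserve bounds, $d$ lies strictly between the least and the greatest of $a,b,c$. Dropping the greatest gives a counterexample of smaller diameter.

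(2) Let $R'$ witness $a'b'|c'$, and let $z\in R'(a')$. The composition of $R$ with $R'$ relates both $a$ and $b$ to $z$. It witnesses $ab|c$ unless it also relates $c$ to $z$. In that case $z\in R'(c'')$ for some $c''\in R(c)$. Then $R'$ witnesses $a'c''|c'$ and $R^{-1}$ witnesses $c'c''|a'$, contradicting (1). □

Applying (2) to equations shows that, for $a\ne c$, the truth of $ab|c$ depends only on the ratio $\rho=(b-a)/(c-a)$. We call $\rho$ *good* if $ab|c$ holds. By (1), $\rho$ and $1-\rho$ are never both good.

Let $\operatorname{maj}(a,b,c)$ be the first argument that is not an outlier. Let $\operatorname{mnr}(a,b,c)$ be the outlier if there is one, and $a$ otherwise. These are a majority and a minority operation.

**Lemma 4.** *The operations maj and mnr preserve all subsets of $\mathbb Z$ and all definable binary relations.*

*Proof.* Both operations return one of their arguments. This settles subsets, and also the case of three pairs from one block of a relation $R$. If exactly two of the pairs share a block, the remaining pair supplies the outlier in both coordinates. If the pairs lie in three different blocks, apply Lemma 3(2) to $R$ and to $R^{-1}$. Either both coordinates have an outlier in the same position, or neither has one. In these cases each operation returns one of the three pairs. □

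## 4. Conflicts

A *conflict* consists either of two branches of one relation of $\Gamma_2$ that have different maps, or of a branch and a flat ray of one relation of $\Gamma_2$. A conflict of the second kind is called *flat*. The two rays of a conflict of the first kind may coincide.

A conflict is *separated at the prime $p$* if the residues of its two rays differ modulo $p^{v_p(m)}$. It is *separated at ∞* if its rays have opposite signs. The arithmetic part of our criterion asks for one of the following conditions. In both, the two conflicts may be equal.

**(A)** Any two conflicts are separated at a common place.

**(B)** Every conflict that is not separated at ∞ consists of two branches of equal slope, and any two such conflicts are separated at a common prime.

**Lemma 5.** *If there is a flat conflict, then any two conflicts are separated at a common prime.*

*Proof.* Let $K$ be a conflict of a relation $R$, and let $U$ be the set of primes that separate it. We claim that every rational $\rho\in(0,1)$ is good if $v_p(\rho)$ is sufficiently large for all $p\in U$. If $K$ is flat, we claim the same for negative $\rho$.

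The claim implies the lemma. If two conflicts had disjoint sets $U$ and $U'$, we could choose $\rho\in(0,1)$ close to 0 at the primes in $U$ and close to 1 at those in $U'$. Then $\rho$ and $1-\rho$ would both be good.

Let $K$ consist of a branch $(C',g')$ and of either a flat ray $C$ or a branch $(C,g)$. We look for $a,b\in C$ and $c\in C'$ with $b=a+\rho(c-a)$.

For each prime $p\mid m$, choose integers $a_p,c_p$ with the residues of $C,C'$ modulo $p^{v_p(m)}$, taking $a_p=c_p$ if $p\notin U$. If $K$ is not flat, we also arrange that $g(a_p)\ne g'(c_p)$, which is possible as $g\ne g'$. These choices do not depend on $\rho$. We require $(a,c)$ to be $p$-adically close to $(a_p,c_p)$, and $c-a$ to be divisible by the part of the denominator of $\rho$ that is prime to $m$. Then $b-a=\rho(c-a)$ is an integer whose valuation at each $p\mid m$ is as large as we wish. For $p\in U$ this comes from the factor $\rho$, and for $p\notin U$ from the factor $c-a$.

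We also restrict $c/a$ to a short closed interval. If $C$ and $C'$ have the same sign, this interval is close to 1 and does not contain 1. Otherwise it is negative and close to 0. As $\rho<1$, in both cases $b$ has the sign of $a$. The resulting cone contains pairs $(a,c)\in C\times C'$ that satisfy our congruences, lie arbitrarily far out, and avoid any given finite set of lines. Hence we can achieve $b\in C$ and $R(a)\ne R(c)$.

If $K$ is flat, then $R$ witnesses $ab|c$, and the claim is proved. Otherwise consider
$$\rho'=\frac{g(b)-g(a)}{g'(c)-g(a)}.$$
At each $p\mid m$ the denominator has a fixed valuation, so $v_p(\rho')$ is as large as we wish. Moreover, $g'(c)$ lies outside the interval between $g(a)$ and $g(b)$ when $|a|$ is large:

- For rays of the same sign and equal slopes, this holds because $b$ lies strictly between $a$ and $c$.
- For rays of the same sign and different slopes, it holds because $b/a$ and $c/a$ are close to 1.
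- For rays of opposite signs, it holds because $c/a$ is close to 0 while $b/a$ is close to $1-\rho$.

Thus $\rho'<1$ and $\rho'\ne0$. By the claim for the flat conflict, $\rho'$ is good. Lemma 3(2) now gives $ab|c$. □

## 5. Reduction from Subset Sum

**Proposition 6.** *If (P) holds and both (A) and (B) fail, then it is NP-hard to decide whether an instance of IP(Γ) is feasible.*

*Proof.* We build a gadget that applies one of two affine maps. The maps will be expanding at some places and contracting at the others, as in the baker's map of dynamics. This lets a sequence of gadgets make its choices independently.

By Lemma 5 there is no flat conflict. Let $R\in\Gamma_2$ have a branch. It has infinitely many blocks, so $R^{-1}$ also has a branch, and neither relation has a flat ray. Therefore $R$ is covered by the graphs of finitely many affine maps.

*Three conflicts.* A conflict that is not separated at ∞ is *parallel* if its slopes are equal, and *skew* otherwise. If there is a skew conflict, let $K_3$ be one. As (A) fails, there are conflicts $K_1,K_2$ with no common separating place, and we may assume that $K_1$ is not separated at ∞. If there is no skew conflict, the failure of (B) gives parallel conflicts $K_1,K_2$ with no common separating place, and we put $K_3=K_2$. Let $U$ be the set of primes that separate $K_1$.

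Restrict the first argument of the relation of $K_1$ to those rays that agree with the rays of $K_1$ in sign and modulo $p^{v_p(m)}$ for all $p\notin U$. This takes a bound and a congruence. Let $G$ be the set of maps of the remaining branches. Choose an integer $r$ at which these maps take distinct values, and let $g_0(r)<g_1(r)$ be the two least values. Replace $K_1$ by two remaining branches with maps $g_0$ and $g_1$. The new $K_1$ is not separated at any place outside $U$.

*Rounds.* A *switch* is a definable binary relation with two *tracks*, numbered 0 and 1. A track is a one-sided infinite arithmetic progression together with an affine map whose graph on this progression lies in the relation. The two maps must differ. Each $K_i$ is a switch, where $K_1$ uses the restricted relation. A switch can be *reversed*, by passing to the converse, and *flipped*, by exchanging its tracks. Define
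$$W_1=K_1,\qquad W_2=\text{the flipped reverse of }K_1,\qquad W_3=K_3,\qquad W_8=\text{the reverse of }K_2,$$
and let $W_4,\dots,W_7$ be the flips of these four switches. Then the product of the eight slopes is the same on both tracks. Write $g_{j\varepsilon}$ for the map on track $\varepsilon$ of $W_j$.

A *round* consists of the constraints
$$W_j(x_j,y_j),\qquad x_{j+1}=h_j(y_j)\qquad(j=1,\dots,8)$$
and of some congruences specified below. We first choose the affine maps $h_j$ separately for each of finitely many places.

To do so we prescribe at each switch one rational input per track. The track maps then give two outputs. If the outputs of $W_j$ are distinct and the inputs of $W_{j+1}$ are distinct, or if both pairs coincide, some affine map sends the outputs to the inputs, track by track. We take it as $h_j$. A choice at a switch is *generic* if the inputs are distinct and the outputs are distinct. Generic inputs exist in any two nonempty open sets.

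Let $S$ be a finite set of primes that contains those dividing $m$, the difference of a progression, or the numerator or denominator of a nonzero coefficient of a track map. For $p\in S$ we choose all inputs in the $p$-adic closures of the progressions, which are open balls. The statements below hold on both tracks.

(i) For $p\in S\setminus U$, choose at $W_1$ a common input $z$ with distinct outputs, and choose generically afterwards. Put $h_8(y)=z+p^ey$ and $B_p=z+p^e\mathbb Z_p$, with $e$ large. If $x_1\in B_p$, then $x_1,\dots,x_8$ lie in the closures of their progressions, and $x_9\in B_p$.

(ii) For $p\in U$, choose generically up to $W_7$. At $W_8$ choose distinct inputs with a common output $z$. This is possible since $K_2$ is not separated at $p$. Put $h_8(y)=p^{-e}(y-z)$, with $e$ large. If $x_9\in\mathbb Z_p$, then $x_1,\dots,x_8$ lie in the closures of their progressions. In particular $x_1\in\mathbb Z_p$.

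(iii) For the place ∞, replace the track maps by their linear parts, and the progressions by the open half-lines from 0 in their directions. Start with a common input $z$. Keep the inputs equal up to and including the first skew switch among $W_1,W_3$, and choose generically afterwards. If there is no skew conflict, all switches are parallel and the inputs stay equal throughout. Put $h_8(y)=z+\eta y$, with $\eta>0$ small. Then there is a closed interval $B_\infty$ around $z$ such that $x_1\in B_\infty$ puts $x_1,\dots,x_8$ into their half-lines and $x_9$ into the interior of $B_\infty$.

We use eight further primes $q_1,\dots,q_8\notin S$. They are chosen after the inputs below, and so large that the finitely many nonzero slopes and differences arising from those inputs are units.

(iv) For $q_j$ with $j\ge2$, choose the common input $r$ at $W_1$, generic inputs at $W_2,\dots,W_{j-1}$, and distinct inputs with a common output $r_j$ at $W_j$. Here $r_2=r$. For $j\geq3$, the integer $r_j$ has distinct preimages under the affine maps that cover the relation of $W_j$. Let $h_j,\dots,h_7$ be the identity, and put $h_8(y)=r+q_jy$. We add to the round the congruences
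$$x_1\equiv r,\qquad y_j\equiv r_j\pmod{q_j}.$$
On both tracks the first implies the second, and it implies $x_9\equiv r$.

(v) For $q_1$, choose the common input $r$ at $W_1$, and choose generically afterwards. The map $h_8$ may be any map with integral coefficients and unit slope.

We now combine these choices into maps $h_j(y)=\lambda_jy+\mu_j+L\nu_j$. Take one more prime $q_0$. Let $\lambda_j$ approximate the slopes from (i)–(v) at their places, with denominator composed of primes in $S\cup\{q_0\}$ and numerator prime to $q_0$. Such a number is found by putting a high power of $q_0$ into the denominator and applying the Chinese remainder theorem to the numerator. Let $\mu_j$ approximate the constant terms at the primes, with denominator composed of primes in $S$. Let $\nu_j$ be the constant term from (iii). Finally, let $L$ be a large integer such that each $L\nu_j$ is an integer divisible by high powers of the primes in $S\cup\{q_1,\dots,q_8\}$.

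By compactness, the properties in (i)–(v) survive small changes of the coefficients. They therefore hold for the maps $h_j$, where (iii) refers to the variables divided by $L$. In addition, all inverse maps preserve $\mathbb Z_{q_0}$, and all maps preserve $\mathbb Z_p$ for every prime $p\notin S\cup\{q_0\}$.

*Every solution of a round follows the maps of one track.* We have $y_1=g(x_1)$ and $x_2=g'(y_2)$ for some $g,g'\in G$. Modulo $q_2$ we have $x_1\equiv y_2\equiv r$ and $h_1(y)\equiv g_0(r)+g_1(r)-y$. As $q_2$ is large,
$$g(r)+g'(r)=g_0(r)+g_1(r).$$
The right side is the sum of the two least values, so $(g,g')=(g_\varepsilon,g_{1-\varepsilon})$ for some $\varepsilon\in\{0,1\}$. Thus $W_1$ and $W_2$ follow track $\varepsilon$. If $j\ge3$ and all earlier switches do so, then $x_j\equiv g_{j\varepsilon}^{-1}(r_j)\pmod{q_j}$. Since $y_j\equiv r_j$, the choice of $r_j$ forces $y_j=g_{j\varepsilon}(x_j)$.

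It follows that
$$y_8=\Lambda x_1+A+\varepsilon d,$$
where $\Lambda,A,d$ do not depend on $\varepsilon$, and $\Lambda$ does not depend on $L$. By (v), $\Lambda$ and $d$ are units at $q_1$.

*The reduction.* Take an instance $s_1,\dots,s_k,T$ of Subset Sum [7]. We may assume that no $s_i$ is divisible by $q_1$. To achieve this, replace $s_i$ by $3kq_1s_i+1$ and $T$ by $3kq_1T+k$, and add $k$ items equal to 1. Let $Q$ be the least power of $q_1$ above $T+\sum s_i$.

Concatenate one round per item, identifying $x_9$ of each round with $x_1$ of the next. Round $i$ gets its own slope $\lambda^{(i)}$ for $h_8$. If round $i$ follows track $\varepsilon_i$, the coefficient of $\varepsilon_i$ in the last variable is $d\lambda^{(i)}\prod_{j>i}\Lambda\lambda^{(j)}$. Working backwards, we prescribe the residues of the $\lambda^{(i)}$ modulo $Q$ so that this coefficient is congruent to $ds_i$. The Chinese remainder theorem provides such slopes in polynomial time.

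Require the first variable $x$ to be divisible by $Q$. The last variable is then congruent to $A'+d\sum\varepsilon_is_i$ modulo $Q$, for a constant $A'$ that we can compute. Require it to be congruent to $A'+dT$. Every solution now gives $\sum\varepsilon_is_i=T$.

Conversely, fix $\varepsilon_i$ with $\sum\varepsilon_is_i=T$, and express all variables as affine functions of $x$ along these tracks. For $p\in U\cup\{q_0\}$, the last variable lies in $\mathbb Z_p$ exactly when $x$ lies in a certain ball inside $\mathbb Z_p$. By backward induction over the rounds, all conditions at $p$ then hold. For the other primes, forward induction shows that it suffices to have $x\in B_p$ for $p\in S\setminus U$, $x\equiv r\pmod{q_2\cdots q_8}$, and $Q\mid x$.

Together these conditions put $x$ into one residue class. Its modulus has polynomial size and does not depend on $L$, since the radii of the balls depend only on the slopes. We choose $L$ of polynomial size such that the interval $LB_\infty$ is longer than this modulus. An integer $x$ of the class in that interval satisfies the conditions at every place, and so gives a solution. □

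## 6. Expression for the solution space in terms of threads

In this section (P) and at least one of (A) and (B) hold. Then every conflict is separated somewhere, so a ray carries at most one branch of each relation.

A *link* of a relation is a pair that forms a block by itself. Every solution of an equation is a link. Let $(C,g)$ be a branch of $R$, let $a\in C$, and suppose that $g(a)$ lies in a ray. This ray is not flat for $R^{-1}$, since $R(a)$ is finite. So it carries exactly one branch of $R^{-1}$, and $(a,g(a))$ is a link. Different affine maps agree in at most one point. After increasing $t$, which does not affect (A) or (B), we may therefore assume the following: $(a,g(a))$ is a link for all $a\in C$, and if $g(a)$ lies in a ray, the branch of $R^{-1}$ on that ray has map $g^{-1}$.

Consider an instance of IP($\Gamma_2$). Its equations and its constraints from $\Gamma_2$ are all called constraints, and we add the converse of each. Form a graph whose vertices are the pairs $(x,a)$ of a variable and an integer. Join $(x,a)$ to $(y,b)$ if $(a,b)$ is a link of a constraint on $(x,y)$. A *thread* is a connected component of this graph such that

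- it has at most one vertex for each variable, and
- each of its vertices $(x,a)$ satisfies the bounds on $x$, and has $R(a)\neq\emptyset$ for every constraint $R(x,y)$.

Every solution is a disjoint union of threads. A *cell* is a ray or a singleton $\{a\}$ with $|a|\le t$. The *type* of a thread records its variables and the cell of each value.

**Proposition 7.** *If (P) and one of (A), (B) hold, then the threads of an instance have polynomially many types.*

*Proof.* At most $(2t+1)n$ threads have a value in a singleton cell. We fix a variable $x_0$ and count the types of the other threads that contain it.

Let $R(z,z')$ be a constraint, and consider a thread containing $z$. The *answer* of the thread to this constraint is the map of the branch on which the value of $z$ lies, or the word "flat". The answer to an equation is its map. Threads with the same answers satisfy the same connected system of equations. As in [5], their values are linear functions, with integer coefficients, of one integer parameter. The type is determined by the signs of the values and by the parameter modulo $m$. So each list of answers accounts for $O(n)$ types, and it remains to count these lists.

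By Lemma 5 we are in one of three cases.

1. Any two conflicts are separated at a common prime.
2. There is no flat conflict, and (A) holds.
3. There is no flat conflict, and (B) holds.

In cases (2) and (3), the answer to a given constraint is either always a map or always "flat". Hence all threads under consideration have the same variables.

In case (3) we first bound the number of sign vectors. By (B), the branches of $R$ on rays of one sign have a common slope. If both signs occur, the two slopes have the same sign, since otherwise $R^{-1}$ would violate (B). So there is a constant $\kappa$ such that, on rays, $R$ always preserves or always reverses the order of two arguments at distance more than $\kappa$.

List the threads by their value at $x_0$, and follow a path of links from $x_0$ to a variable $z$. After possibly replacing $z$ by $-z$, each thread is out of order at $z$ with at most $2\kappa n$ others. In particular, the first thread with $z>0$ is followed by at most $2\kappa n$ threads with $z<0$. The sign of $z$ therefore changes $O(n)$ times along the list, and there are $O(n^2)$ sign vectors. In case (3) we now consider only the threads with one fixed sign vector.

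In all three cases we arrange the answers in a decision tree. Initially only $x_0$ is reached. At each step we query the first unqueried constraint $R(z,z')$ with $z$ reached. If the answer is a map, then $z'$ becomes reached. The nodes of the tree are the histories that occur, and the leaves are the lists of answers. A node has a bounded number of children. So it suffices to show that each constraint $R(z,z')$ is queried in at most $4m^4$ nodes with more than one child.

At such a node choose two threads with different answers. Their values $a,b$ at $z$ lie in the rays of a conflict $K$. If the bound fails, two nodes give values $a,b$ and $a',b'$ with matching signs and
$$a\equiv a',\qquad b\equiv b'\pmod{m^2}.$$
No query is repeated along a path of the tree, so neither node lies above the other. Their histories therefore disagree on some constraint. Take a path from $z$ that ends with this constraint, and otherwise uses constraints answered by a map in the first history, or their converses.

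The threads of $a$ and $b$ give equal answers along the whole path. Stop at the first constraint to which the thread of $a'$ or of $b'$ gives a different answer. Up to this point all four values have been moved by the same affine map. Call their images $\bar a,\bar b,\bar a',\bar b'$.

Suppose that the thread of $a'$ deviates. Then the rays of $\bar a$ and $\bar a'$ belong to a conflict $K'$. For a prime $p$ that separates $K$ we have $v_p(a-b)<v_p(m)$, and hence
$$v_p(\bar a-\bar a')=v_p(\bar a-\bar b)+v_p(a-a')-v_p(a-b)>v_p(m).$$
So $K$ and $K'$ are not separated at a common prime. The same holds, with $b$ in place of $a$, if the thread of $b'$ deviates. This is a contradiction in case (1). It is also one in case (3), where the signs are fixed and neither conflict is separated at ∞.

In case (2) the sequence of queries does not depend on the answers. Both histories then contain the same constraints, so the threads of $a'$ and $b'$ deviate together. By (A), the conflict $K$ and both new conflicts are separated at ∞. Thus $a,a'$ have one sign and $b,b'$ have the other, and the intervals spanned by these two pairs are disjoint. But their images under one affine map both contain 0, which is impossible. □

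**Proposition 8.** *Suppose that (P) and one of (A), (B) hold. Given an instance with lower and upper bounds on all variables, we can compute in polynomial time finite lists $D_x\subseteq\mathbb Z$ such that the restrictions $x\in D_x$ change neither feasibility nor the optimal value.*

*Proof.* The value of a thread is its contribution to the objective function. Given a candidate type, we can decide whether it occurs and find a best thread of that type. If it has a singleton cell, we explore the corresponding component of the graph, and stop if a variable receives two values. Otherwise its rays determine the answers. We check that each constraint starting at one of its variables has an answer, and that its variables are closed and connected under the constraints answered by maps. The threads of this type are then the integer solutions of a system of 2-variable equations, bounds, and congruences, and the algorithm of [5] finds a best one.

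To list the types, start with the bounds alone and add the constraints one at a time, each with its converse. A new thread contains at most one new edge, so it is an old thread or a union of two old threads. Hence it suffices to test the old types and their pairwise unions. Proposition 7 applies to each intermediate instance, so this takes polynomial time.

Choose a best thread of each type, and let $D_x$ consist of the values of $x$ in the chosen threads. In any solution, replace each thread by the chosen thread of its type. The objective value does not decrease. A constraint that was satisfied by a link lies within one thread and is again satisfied by a link. For any other constraint $R(x,y)$, the cell of $x$ is a singleton or flat for $R$, and the cell of $y$ is a singleton or flat for $R^{-1}$. So the new pair of values lies in the same block as the old one. □

## 7. Computing an optimal solution

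It remains to optimize over the lists. For a fixed finite domain, tractability under operations such as maj and mnr is known [11, 13]. We give a direct proof because our domains grow with the input.

**Lemma 9.** *If (P) holds, then an instance of IP($\Gamma_2$) with an explicit finite list $D_x$ for each variable can be solved in polynomial time.*

*Proof.* By Lemma 4, the lists and constraints are preserved by maj and mnr. In the presence of a majority operation, establishing strong 3-consistency gives global consistency [8]. This procedure takes polynomial time and does not need to know the operation. It detects infeasibility, or computes the projections $S_x$ and $S_{xy}$ of the solution set, whose conjunction is the solution set.

An instance with one variable is trivial. Otherwise call distinct variables $x,y$ *dependent* if $S_{xy}\ne S_x\times S_y$. If the graph of dependent pairs is disconnected, we solve its components recursively. So assume that it is connected.

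Each $S_{xy}$ is preserved by mnr and is therefore rectangular. For dependent $x,y$, its blocks cut $S_x$ into at least two *$y$-parts*. A $y$-part $P$ and a $z$-part $P'$ are nested or disjoint. Indeed, suppose that $a\in P\setminus P'$, $b\in P\cap P'$, and $c\in P'\setminus P$. Then $\operatorname{mnr}(a,b,c)$ lies in the $y$-part of $c$ and in the $z$-part of $a$. None of $a,b,c$ does so, but mnr returns one of them.

Consequently a maximal set $P$ among the $y$-parts and $z$-parts is a union of $y$-parts and a union of $z$-parts. It is a proper subset of $S_x$. Whether $x\in P$ holds in a solution is determined by $y$, and also by $z$, so $y$ and $z$ are dependent. By connectivity, all pairs are dependent.

Now fix $x$, and let $P$ be maximal among the parts of $S_x$ for all other variables. The value of any one variable determines whether $x\in P$. So the solutions fall into two nonempty classes that use disjoint sets of values at every variable. We solve both subproblems recursively and keep the better result.

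Both kinds of recursion partition the pairs $(x,a)$ with $a\in S_x$ into at least two nonempty sets. Hence there are at most $2\sum_x|D_x|$ calls on a feasible instance. □

**Theorem 10.** *Let Γ be a fixed finite set of Presburger relations. If (P) and at least one of (A) and (B) hold, then IP(Γ) can be solved in polynomial time. Otherwise IP(Γ) is NP-hard. If (P) holds and both (A) and (B) fail, then already the feasibility problem is NP-complete.*

*Proof.* By quantifier elimination, the solution set of an instance is a finite union of projections of solution sets of integer programs of polynomial size. The standard size bounds [12, Chapter 17] give a number $B$ of polynomial size with the following properties. A feasible instance has a solution in $[-B,B]^n$, and an optimal one if the optimum is finite. An unbounded instance has an improving half-line of solutions whose starting point and integer direction lie in this box. In particular, feasibility is in NP. The hardness statements now follow from Propositions 2 and 6.

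In the remaining case, Proposition 8 and Lemma 9 solve the instance within any box in polynomial time. We solve it within $[-B,B]^n$. We then solve it within a second box of polynomial encoding size, large enough for such a half-line to exceed every objective value in the first. The instance is unbounded exactly if the second optimum is greater. Otherwise the first result is the answer. □

**Corollary 11.**

1. *Let Γ be a finite set of graphs of injective partial functions on $\mathbb Z$ that are Presburger relations. If (A) or (B) holds, then IP(Γ) is solvable in polynomial time. Otherwise feasibility is NP-complete.*
2. *For a prime $p$, the relations $y=\sigma_p(x)$ and $y=\max(x,2x)$ together give a polynomial-time problem. The relations $y=\sigma_p(x)$ and $y=\sigma_q(x)$, for distinct primes $p,q$, give an NP-complete feasibility problem.*
3. *For fixed $k\ge2$, the relation $x\equiv y\pmod k$ gives a polynomial-time problem if $k$ is a prime power, and an NP-hard problem otherwise.*

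*Proof.* (1) Define maj and mnr as in Section 3, but count an argument as an outlier only if the other two are equal and differ from it. These operations preserve all bounds and all injective partial functions, including the equations. So (P) holds.

(2) Every conflict of $\sigma_p$ or its inverse has equal slopes and is separated at $p$. Every conflict of $\max(x,2x)$ or its inverse is separated at ∞. So (B) holds for the first pair. The relation $\sigma_p$ also has a conflict that is separated only at $p$, and likewise for $q$. So (A) and (B) fail for the second pair.

(3) Let $k$ be a power of $p$. Count $c$ as an outlier among $a,b,c$ if $v_p(a-b)>v_p(a-c)$. This notion is invariant under affine maps. Unless all three residues modulo $k$ are equal, it depends only on these residues. The resulting operations maj and mnr are therefore polymorphisms, and there are no conflicts.

If $k$ has distinct prime factors $p$ and $q$, then congruence modulo $p$ is definable, by multiplying both variables by $k/p$. So is congruence modulo $q$. Choose $b\equiv0\pmod p$ with $b\equiv1\pmod q$. Then both 0 and 1 are outliers among $0,b,1$. By Lemma 3, condition (P) fails. □

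## References

[1] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 143:165–174, 1975.

[2] M. Bodirsky, P. Jonsson, and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science*, 8(4), 2012.

[3] M. Bodirsky, B. Martin, M. Mamino, and A. Mottet. The complexity of disjunctive linear Diophantine constraints. In *MFCS*, article 33, 2018.

[4] M. Bodirsky, B. Martin, and A. Mottet. Discrete temporal constraint satisfaction problems. *J. ACM*, 65(2), 2018.

[5] M. Bodirsky, G. Nordh, and T. von Oertzen. Integer programming with 2-variable equations and 1-variable inequalities. *Inf. Process. Lett.*, 109(11):572–575, 2009.

[6] J. M. de Vlas. On the complexity of integer programming with fixed-coefficient scaling. In *CP*, article 35, 2024.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

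[8] P. Jeavons, D. Cohen, and M. C. Cooper. Constraints, consistency and closure. *Artificial Intelligence*, 101:251–265, 1998.

[9] P. Jeavons, D. Cohen, and M. Gyssens. Closure properties of constraints. *J. ACM*, 44(4):527–548, 1997.

[10] P. Jonsson and T. Lööw. Computational complexity of linear constraints over the integers. *Artificial Intelligence*, 195:44–62, 2013.

[11] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *J. ACM*, 60(2), 2013.

[12] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[13] R. Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. In *STACS*, pages 657–668, 2010.
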